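# The Exact Damping Threshold for Alternating Minimization on Smooth Convex Multi-Coercive Problems with Vector Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization is often applied to objectives with unbounded sublevel sets. In deep learning it has been proposed that coercivity in each block separately, called multi-coercivity, is enough for convergence. We determine when this is true for convex functions with Lipschitz gradient. Suppose that the blocks have dimension at least two and are minimized cyclically, with nonincreasing proximal weights $\theta_n\ge0$. Let $d$ be the number of variables outside a largest block. The objective values converge to the infimum on every such problem if and only if

$$\sum_n \theta_n^{\,d/(2d+4)}/n=\infty .$$

The critical damping is therefore $(\log n)^{-2-4/d}$. When the series converges, there is a problem that has a minimizer, on which every subproblem encountered has a unique solution and the gradients tend to zero, but the values stay away from the minimum. We also classify the undamped method for all block sizes. It always succeeds exactly when there are two blocks and one of them is scalar. In particular, exact cyclic coordinate descent can fail to minimize a convex function of three variables with Lipschitz gradient, from an open set of starting points.

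## 1 Introduction

Alternating minimization splits the variables of a problem into blocks and optimizes one block at a time. Its subproblems are often easy, and the objective never increases. However, its general convergence theorems either describe limit points or assume that the iterates are bounded. Boundedness is normally obtained from coercivity, which many learning objectives lack.

Wang, Yu, Chen and Zhao [20] proposed a weaker condition for their deep learning alternating minimization (DLAM) algorithm. They call a function *multi-coercive* if it tends to infinity in each block while the other blocks are fixed. They argue that descent and multi-coercivity give bounded iterates, and hence convergence for every choice of parameters. This cannot hold literally. The one-layer objective $\log(1+e^{-z})+(\rho/2)(z-w-b)^2$ is multi-coercive and has no stationary point. But that example has no minimizer, and it leaves open whether multi-coercivity makes the algorithm minimize the objective.

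Two questions arise already for smooth convex problems, where spurious stationary points play no role. **1. Can the values converge to the wrong limit?** An unbounded run may have no limit point, so theorems about limit points do not exclude this, even when a minimizer exists. **2. How much damping is needed?** Many algorithms, including DLAM, put a quadratic term into each subproblem, and a small weight allows long steps. With a single block, every nonincreasing sequence of positive weights gives convergence in value [11]. We know of no characterization for several blocks.

We answer the first question for all block sizes and the second for blocks of dimension at least two. To stall, a run must travel to infinity while staying close to one level surface. Damping charges for the length of this journey, and smoothness charges for its duration. The cheapest route is a spiral, and the room available for it is measured by packing caps of a ball. This is how the dimension enters. Our contributions are as follows.

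- We give a necessary and sufficient condition on nonincreasing weights for convergence in value on all smooth convex multi-coercive problems. It covers any number of blocks of dimension at least two. Sufficiency also allows scalar blocks and does not require a minimizer.
- We find all block sizes for which the undamped method minimizes every problem in this class.
- We construct a convex function of three variables on which exact cyclic coordinate descent fails from an unbounded open set.
- We give a sufficient condition for block gradient steps with backtracking, the inversion-free update used in [20], to converge in value on smooth convex problems without any coercivity.

Our counterexamples are convex functions and are not network losses. They show that no argument based only on descent, smoothness, multi-convexity and multi-coercivity can prove convergence to the minimum.

Section 2 reviews related work. Section 3 states the problem and the algorithm. Section 4 presents the main results, Section 5 gives the three-variable example, and Section 6 concludes. The remaining proofs are in the appendices.

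## 2 Related Work

The relevant literature consists of convergence guarantees and counterexamples.

**Convergence guarantees.** Grippo and Sciandrone [10] and Tseng [19] give conditions under which the limit points of block minimization are stationary, and [10] includes the proximal variant. The convex rates of Beck and Tetruashvili [4] and Hong et al. [12] use the radius of a sublevel set. Arguments based on the Kurdyka–Łojasiewicz inequality [2, 21] need bounded iterates or a limit point. Unbounded sublevel sets can be handled under extra structure, as in Csiszár and Tusnády [7] and Luo and Tseng [14]. Kamri et al. [13] compute worst-case bounds for cyclic gradient steps from the initial distance alone. For networks, Akiyama [1] proves convergence to zero loss when the inputs are linearly independent and the activations are strictly increasing.

**Counterexamples.** Powell [16] showed that exact coordinate descent can cycle on a nonconvex function of three variables. Bolte and Pauwels [5] built smooth convex coercive functions on which the iterates of block coordinate descent do not converge, although their values tend to the minimum. These are the closest results to ours, in which the values themselves have the wrong limit. It is classical that a sequence with vanishing gradients need not minimize a convex function [3]. The difficulty is to make the algorithm generate such a sequence.

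Our proofs borrow two ideas. Counting caps on a parallel body goes back to Dudley [8] and Bronshteyn and Ivanov [6]. Building a smooth convex function from prescribed affine minorants follows Rockafellar [17] and Taylor, Hendrickx and Glineur [18].

## 3 The Damped Alternating Minimization Algorithm

Section 3.1 formulates the problem, and Section 3.2 describes the algorithm.

### 3.1 Problem Formulation

Table 1 lists the notation. Block indices are read modulo $p$.

Table 1: Notation

| Notation | Description |
|---|---|
| $p\ge2$ | Number of blocks |
| $d_i$, $N$ | Dimension of block $i$, and $N=\sum_i d_i$ |
| $d$ | $N-\max_i d_i$ |
| $\alpha$ | $d/(2d+4)$ |
| $\Pi_i$ | Orthogonal projection of $\mathbb R^N$ onto block $i$ |
| $\theta_n$ | Damping weight at step $n$ |
| $s_n$, $D_n$ | Step $x^n-x^{n-1}$ and decrease $F(x^{n-1})-F(x^n)$ |
| $c$, $C$ | Positive constants that may change between occurrences |

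**Problem 1.** Minimize $F(x_1,\dots,x_p)$ over $x_i\in\mathbb R^{d_i}$, $i=1,\dots,p$.

### 3.2 The Algorithm

**Algorithm 1** Damped alternating minimization

**Require:** $x^0\in\mathbb R^N$ and weights $\theta_n\ge0$.

For $n=1,2,\dots$, choose

$$x^n\in\arg\min\Big\{F(x)+\frac{\theta_n}{2}\|x-x^{n-1}\|^2:\ x-x^{n-1}\in\operatorname{range}\Pi_n\Big\}.$$

The choice $\theta_n\equiv0$ is exact alternating minimization. We say that a run *succeeds* if $F(x^n)\to\inf F$, and that it *stalls* otherwise.

## 4 Convergence Analysis

Section 4.1 lists the assumptions, and Section 4.2 states the results.

### 4.1 Assumptions

**Assumption 1 (Smooth convexity).** $F:\mathbb R^N\to\mathbb R$ is convex, and $\nabla F$ is $L$-Lipschitz for some $L$.

**Assumption 2 (Multi-coercivity [20]).** For every $i$ and all fixed values of the other blocks, $F\to\infty$ as $\|x_i\|\to\infty$.

Under these assumptions every subproblem has a solution. We do not assume that $F$ attains its infimum.

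**Assumption 3 (Monotone damping).** The weights are fixed in advance, and $\theta_1\ge\theta_2\ge\dots\ge0$.

### 4.2 Key Convergence Results

Three properties lead to the main theorem. The first is standard and is proved in Appendix B.

**Property 1 (Sufficient descent).** *Under Assumptions 1–3,*

$$\Pi_n\nabla F(x^n)=-\theta_ns_n,\qquad D_n\ge\theta_n\|s_n\|^2,$$

*and $\|\nabla F(x^n)\|^2\le C(D_{n-p+1}+\dots+D_n)$ for $n\ge p$.*

The second property limits the damping that a stalling run can overcome. It is proved in Appendix C.

**Property 2 (Cost of stalling).** *Under Assumptions 1–3, if a run stalls, then $d\ge2$ and $\sum_n\theta_n^\alpha/n<\infty$.*

The third property is the converse. It is proved in Appendix D.

**Property 3 (Existence of a stalling run).** *Suppose that all $d_i\ge2$, Assumption 3 holds, and $\sum_n\theta_n^\alpha/n<\infty$. Then there are a function $F$ and a starting point such that:*

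1. *$F$ satisfies Assumptions 1 and 2 and attains its minimum value $0$;*
2. *every subproblem encountered has a unique solution;*
3. *$\|x^n\|\to\infty$, $\nabla F(x^n)\to0$, and $F(x^n)\ge1$ for all $n$.*

**Theorem 1 (Damping threshold).** *Suppose that all $d_i\ge2$ and Assumption 3 holds. The following are equivalent.*

*(i) Every run succeeds on every $F$ satisfying Assumptions 1 and 2.*

*(ii) Every run succeeds on every such $F$ that has a minimizer.*

*(iii) $\sum_n\theta_n^{\,d/(2d+4)}/n=\infty$.*

*The implication from (iii) to (i) holds for all block sizes.*

*Proof.* Property 2 shows that (iii) implies (i), and (i) contains (ii). Property 3 shows that (ii) implies (iii). □

For example, with blocks of dimension at least two, the weights $\theta_n=(\log(n+1))^{-\beta}$ always succeed exactly when $\beta\le2+4/d$. For two blocks of size two, the critical value is $\beta=4$. Weights $n^{-\beta}$ can stall for every $\beta>0$, however small. Constant positive weights always succeed.

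**Theorem 2 (The undamped method).** *Let $\theta_n\equiv0$. Every run succeeds on every $F$ satisfying Assumptions 1 and 2 if and only if $p=2$ and $\min(d_1,d_2)=1$. For all other block sizes there is an example with the three features listed in Property 3.*

*Proof.* The stated condition is equivalent to $d=1$, so it is sufficient by Property 2. If $p=2$ and $d_1,d_2\ge2$, apply Property 3. If $p\ge3$, place the function of Theorem 3 below on one coordinate from each of the first three blocks. Add the squares of all other coordinates, and start those coordinates at zero. □

With two blocks and no damping, changing the order does not help. If the example is started at $x^1$, updating the same block again has no effect. Random and greedy orders therefore stay on the same trajectory.

The positive result also covers linearized updates.

**Corollary 1 (Backtracking).** *Suppose Assumptions 1 and 3 hold and $\sum_n\theta_n^{N/(2N+4)}/n=\infty$. Let $s_n=-\Pi_n\nabla F(x^{n-1})/t_n$, where $t_n$ is the first of $\theta_n,2\theta_n,4\theta_n,\dots$ for which*

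$$F(x^{n-1}+s_n)\le F(x^{n-1})+\langle\nabla F(x^{n-1}),s_n\rangle+\frac{t_n}{2}\|s_n\|^2 .$$

*Then $F(x^n)\to\inf F$.*

*Proof.* We have $\theta_n\le t_n\le\max(\theta_1,2L)$ and $D_n\ge t_n\|s_n\|^2/2$. Hence $\|\Pi_n\nabla F(x^{n-1})\|^2\le CD_n$. The acceptance test and inequality (2) of Appendix B give $\|\nabla F(x^n)-\nabla F(x^{n-1})\|^2\le2LD_n$. Thus the two inequalities of Property 1 hold up to constants. Appendix C now applies with $\xi_k=X_k$, with no component $\zeta_k$, and with $N$ in place of $d$. That proof uses Assumption 2 and the identity in Property 1 only to control the omitted component. □

## 5 An Example in Three Variables

The next example shows the mechanism in its simplest form. One term keeps the objective high, but after each update its active piece ignores the coordinate just updated. A second term is then free to steer the iterates outward. We use Lemma 2 of Appendix A and the notation introduced before it.

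**Theorem 3.** *There is a function $F$ on $\mathbb R^3$ that satisfies Assumptions 1 and 2 for scalar blocks and has the following property. Exact cyclic coordinate descent has the three features of Property 3 from every starting point with*

$$x_2>1,\qquad x_3>x_2+\sqrt{6x_2+9}.$$

*Proof.* Let $\eta(r)=(1+r^2)/2$ for $r\le1$ and $\eta(r)=r$ for $r\ge1$. Define

$$\phi(a,b)=\eta\Big(\sqrt{a^2+(b-a)_+^2}\Big)-a\ \ge0 .$$

The square root is the distance from $(a,b-a)$ to a ray. Applying $\eta$ gives its Moreau envelope plus $1/2$, so $\phi$ is regular. It vanishes when $a\ge1$ and $b\le a$.

For $a\ge1$, put

$$f(a)=1+a^{-1/2},\qquad T(a)=a+\sqrt{2af(a)+f(a)^2}.$$

Then $T'\ge1$, $\phi(a,T(a))=f(a)$ and $\|\nabla\phi(a,T(a))\|\le Ca^{-1/2}$. Moreover,

$$k(a):=\partial_b\phi(a,T(a))=\sqrt{1-(1+f(a)/a)^{-2}}$$

is Lipschitz and decreases to zero. Define a regular function $\chi$ by $\chi'(T(a))=-k(a)$, with $\chi'$ constant to the left of $T(1)$. Set

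$$\Phi(x)=\max_i\phi(x_i,x_{i+1}),\qquad G(x)=\sum_{i=1}^3\big[\phi(x_i,x_{i+1})+\chi(x_i)\big].$$

The function $G$ is multi-coercive. As $x_i\to+\infty$, the slope of $\phi(x_{i-1},x_i)$ tends to $1$ and $\chi'\to0$. As $x_i\to-\infty$, $\chi(x_i)\to\infty$.

Consider an update of $x_i$ when $x_{i-1}=a>1$ and $x_{i+1}=a'<a$. The unique minimizer of $G$ in this coordinate is $T(a)$. Indeed, the derivative vanishes there, and $\phi(a,\cdot)$ is strictly convex nearby. Coordinate descent on $G$ therefore produces the successive values $T(x_3),T^2(x_3),\dots$, which tend to infinity.

After such an update, the three terms of $\Phi$ equal $\phi(a',a)$, $f(a)$ and $0$. The first term, which we call $A$, does not depend on $x_i$.

- At the first update, $A>3$ and the other terms are at most $2$.
- At later updates, $a=T(a')$, so $A$ exceeds the other terms by at least $f(a')-f(a)\ge c/a$. All three gradients are $O(a^{-1/2})$.

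Passing to the proximal point of $A$ moves the point by at most $\lambda\|\nabla A\|$. This changes each term by $O(\lambda)$ in the first case and by $O(\lambda/a)$ in the second. For one sufficiently small $\lambda$, Lemma 2(a) gives $\partial_i\Phi_\lambda=0$ and $\Phi_\lambda\ge1/2$ after every update, for all the stated starting points.

Hence coordinate descent on $F_0=K\Phi_\lambda+\log(1+e^G)$ follows the same trajectories, with unique minimizers. At $x^\circ=(1,1,1)$ we have $\Phi_\lambda=0$. Choose $K$ so that $K/2\ge F_0(x^\circ)+2$, and apply Lemma 2(b). Finally, Property 1 gives $\nabla F(x^n)\to0$. □

## 6 Conclusion

Multi-coercivity does not make exact alternating minimization reach the minimum, even on smooth convex problems that have a minimizer. The only exception is two blocks with one of them scalar. Damping restores convergence in value, and for blocks of dimension at least two, Theorem 1 gives exactly the nonincreasing weights that do so. With three or more blocks, some of them scalar, our condition is sufficient, but we have not shown that it is necessary.

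# Appendix

## A Lemmas for the Proofs of the Properties

Lemma 1 is used for Property 2, and Lemmas 2–4 are used for Property 3.

**Lemma 1 (Packing).** *Let $d\ge2$, and let $\omega_j,\nu_j\in\mathbb R^d$ be unit vectors with $\eta_j=\langle\nu_j,\omega_j\rangle>0$. If $\langle\nu_j,\omega_i\rangle\le\eta_j/2$ whenever $i>j$, then $\sum_j\eta_j^{d/2}<\infty$.*

*Proof.* Define

$$K_j=\{y:\|y\|\le1,\ \langle\nu_j,y\rangle\ge1-\eta_j/4\},\qquad A_j=\{t\omega_j+y:\ 3/4<t\le1,\ y\in K_j\}.$$

The functional $\langle\nu_j,\cdot\rangle$ exceeds $1+\eta_j/2$ on $A_j$ and is at most $1+\eta_j/2$ on every later $A_i$. The sets $A_j$ are therefore disjoint subsets of the ball of radius $2$.

The cap $K_j$ contains an ellipsoid with one semiaxis $c\eta_j$ and $d-1$ semiaxes $c\sqrt{\eta_j}$. Its projection onto any hyperplane has area at least $c\eta_j\cdot\eta_j^{(d-2)/2}$. Integrating along lines parallel to $\omega_j$ gives $\operatorname{vol}A_j\ge c\eta_j^{d/2}$. □

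Call a function *regular* if it is convex and Lipschitz and has a Lipschitz gradient. Regularity is preserved by nonnegative combinations, by affine substitution, and by applying a nondecreasing regular function of one variable.

For a convex Lipschitz function $\Phi$, the Moreau envelope is

$$\Phi_\lambda(x)=\min_y\Big\{\Phi(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

It is regular and at most $\Phi$. The minimizer $y$, called the proximal point, is characterized by $(x-y)/\lambda\in\partial\Phi(y)$, and $\nabla\Phi_\lambda(x)=(x-y)/\lambda$. See [9].

**Lemma 2.**

*(a) Let $\Phi=\max(A,B)$, where $A$ and $B$ are convex and Lipschitz and $A$ does not depend on block $i$. Let $y$ be the proximal point of $A$ at $x$. If $A(y)\ge B(y)$, then $\Pi_i\nabla\Phi_\lambda(x)=0$ and $\Phi_\lambda(x)\ge A(y)$.*

*(b) Let $F_0$ be regular and multi-coercive, and fix $x^\circ$. There is a regular multi-coercive $F\ge0$ with $F(x^\circ)=0$ and the following property. Every run on $F_0$ that has unique subproblem solutions and satisfies $F_0(x^n)\ge F_0(x^\circ)+2$ for $n\ge1$ is also a run on $F$, with unique solutions and $F(x^n)\ge1$.*

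*Proof.* (a) Since $\Phi\ge A$ with equality at $y$, the point $y$ is also the proximal point of $\Phi$. It agrees with $x$ in block $i$.

(b) Take $F=\Psi(F_0-F_0(x^\circ))$, where $\Psi(t)=\int_0^t\min(1,r_+)\,dr$. Near each $x^n$, the functions $F$ and $F_0$ differ by a constant. A strict local minimizer of a convex subproblem is its unique minimizer. □

**Lemma 3 (Prescribing gradients).** *Let $z_k$ and $g_k$, $k\ge0$, be vectors with $g_k$ bounded. Put $e_k=g_{k-1}-g_k$ and $w_k=z_k-z_{k-1}$. Suppose that for all $k,l\ge1$,*

$$\langle e_k,w_l\rangle\ge c\|e_k\|\|w_l\|,\qquad\|e_l\|\le C\|w_l\|.$$

*Then there is a regular $\chi$ with $\nabla\chi(z_k)=-g_k$ for all $k$.*

*Proof.* Let $\lambda=c/C$ and $y_k=z_k+\lambda g_k$. The hypotheses give $\langle e_k,y_l-y_{l-1}\rangle\ge0$. Define affine functions by

$$\ell_0=-\langle g_0,\cdot\rangle,\qquad\ell_k=\ell_{k-1}+\langle e_k,\cdot-y_k\rangle .$$

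Then $\nabla\ell_k=-g_k$. At $y_l$, the difference $\ell_k-\ell_{k-1}$ is nonnegative for $k\le l$ and nonpositive for $k>l$. Thus $\Phi=\sup_k\ell_k$ is finite and Lipschitz, with $-g_l\in\partial\Phi(y_l)$. Take $\chi=\Phi_\lambda$. □

The last lemma builds a curve for which the exponent in Lemma 1 is sharp.

**Lemma 4 (Spiral).** *Let $a,b\in\mathbb R^d$ be orthonormal, and let $\varepsilon>0$. Let $\sigma:[1,\infty)\to(0,\infty)$ be nonincreasing, with $R\sigma(R)$ nondecreasing and $\int_1^\infty\sigma(R)\,dR/R<\infty$. For $R\ge100$ there are a curve $z(R)$ with Lipschitz derivative and vectors $\gamma(R)$ such that:*

*(a) $\langle a,z(R)\rangle=R$, $\|z'(R)-a\|\le\varepsilon$, and $\|z''(R)\|\le\varepsilon/R$ almost everywhere;*

*(b) $\langle\gamma(R),z(R')\rangle\le1-c\min\{1,\log^2(R'/R)\}$, with equality at $R'=R$;*

*(c) $c/R\le\|\gamma(R)\|\le C\sigma(R)^{-2/d}/R$, and $\gamma(R)/\|\gamma(R)\|$ is within $\varepsilon$ of $b$.*

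*Proof.* **Step 1: a walk on grids.** The numbers $\sigma_j=\sigma(100^j)/\sigma(1)$ are summable. We define points $(u_j,\tau_j)\in[0,1]^{d-2}\times[0,\infty)$ and meshes $h_j$, starting from $(0,0)$ with mesh $1$.

The walk proceeds in rounds. During a round, $\tau$ and $h$ are fixed. The point $u$ starts at a corner of the cube, visits each point of the grid of mesh $h$ once by steps of length $h$, and ends at a corner. The usual back-and-forth ordering does this. For $d=2$, a round is a single point.

If a round ends at index $j$, the next one starts at $(u_j,\tau_j+h_j^2)$. Its mesh is $h_j/2$ if $(h_j/2)^d\ge\sigma_j$, and $h_j$ otherwise. Thus $h_j^d\ge\sigma_j$ for all $j$.

The heights $\tau_j$ are bounded. Rounds followed by a halving contribute at most $4/3$ in total. Any other round has at least $h^{2-d}$ indices $i$, each with $h^d<2^d\sigma_i$. Its contribution $h^2$ is therefore at most $2^d$ times the sum of its $\sigma_i$.

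**Step 2: supporting functionals.** Set

$$v_j=100^j\big(1,\ u_j,\ \|u_j\|^2+\tau_j\big)\in\mathbb R^d .$$

For fixed $j$, write $\xi=(u-u_j)/h_j$ and $t=(\tau-\tau_j)/h_j^2$. Define

$$P_j(u,\tau)=\begin{cases}1+1.01\langle\xi,e\rangle-2(\|\xi\|^2+t),&\text{if }u_{j+1}=u_j+h_je\text{ with }\|e\|=1,\\ 1-0.99(\|\xi\|^2+t),&\text{if a round ends at }j.\end{cases}$$

This is a linear function of $(1,u,\|u\|^2+\tau)$. Let $\gamma_j$ be its coefficient vector divided by $100^j$. Then $\langle\gamma_j,v_i\rangle=100^{i-j}P_j(u_i,\tau_i)$.

The values of $P_j$ at indices $j$ and $j+1$ are $1$ and $0.01$. Its values at all later indices are negative. In the first case, such an index has either $t=0$ and $\xi\in\mathbb Z^{d-2}\setminus\{0,e\}$, or $t\ge1$. In the second case it has $\|\xi\|^2+t\ge5/4$.

At index $j-r$ we have $-t\le4+\dots+4^r$, so $P_j\le3\cdot4^r$. At index $j-1$ we also have $P_j\ge-3$. Consequently,

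$$\begin{gathered}\langle\gamma_j,v_j\rangle=\langle\gamma_j,v_{j+1}\rangle=1,\qquad\langle\gamma_j,v_{j-1}\rangle\ge-0.1,\\ \langle\gamma_j,v_i\rangle\le0.2\quad(i\ne j,j+1).\end{gathered}\tag{1}$$

The last coordinate of $\gamma_j$ is negative and of order $100^{-j}h_j^{-2}$. Its other coordinates are at most a constant times that size.

**Step 3: rounding the corners.** For $j\ge1$ and $0\le s\le1$, let

$$z_j(s)=v_j+\frac{(1-s)^2}{2}(v_{j-1}-v_j)+\frac{s^2}{2}(v_{j+1}-v_j).$$

These arcs join to form a $C^1$ curve. On arc $j$, both its first coordinate $R$ and $dR/ds$ are of order $100^j$. Parametrized by $R$, the curve therefore satisfies $\|z'\|\le C$ and $\|z''\|\le C/R$. Differences of $j+s$ are comparable to differences of $\log R$.

By (1),

$$\langle\gamma_j,z_j(s)\rangle=1-A(1-s)^2/2,\qquad\langle\gamma_{j-1},z_j(s)\rangle=1-Bs^2/2,$$

with $0.8\le A\le1.1$ and $B\ge0.8$. Given $s_0\in[0,1]$, choose the convex combination $\tilde\gamma$ of $\gamma_{j-1}$ and $\gamma_j$ for which $\langle\tilde\gamma,z_j(s)\rangle$ is stationary at $s_0$. Its maximum $\Gamma$ lies in $[0.45,1]$, and

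$$\langle\tilde\gamma,z_j(s)\rangle\le\Gamma-0.4(s-s_0)^2 .$$

Put $c_i=\langle\tilde\gamma,v_i\rangle$. Then $c_j=1\ge c_{j\pm1}$, and $c_i\le\Gamma-1/4$ for $|i-j|\ge2$. On arc $j+1$, the weight of $v_{j+1}$ is at least that of $v_j$. Hence

$$\langle\tilde\gamma,z_{j+1}(s)\rangle\le\Big(1-\frac{s^2}{2}\Big)\frac{c_j+c_{j+1}}{2}+\frac{s^2}{2}c_{j+2}\le\Gamma-0.2(1-s_0)^2-\frac{s^2}{8}.$$

On later arcs, $v_{j+1}$ has weight at most $1/2$ and $c_{j+1}\le\Gamma$, so the value is at most $\Gamma-1/8$. Earlier arcs are treated symmetrically. Thus $\gamma=\tilde\gamma/\Gamma$ satisfies (b). The norm bounds in (c) follow from $\sigma_j\le h_j^d\le1$.

**Step 4: rescaling.** For a small $\kappa>0$, multiply the middle $d-2$ coordinates of $z$ by $\kappa$ and the last by $-\kappa^2$. Apply the inverse scaling to $\gamma$. This preserves (b) and changes the norm bounds only by constants. It brings $z'$ within $O(\kappa)$ of the first axis, makes $R\|z''\|=O(\kappa)$, and brings the direction of $\gamma$ within $O(\kappa)$ of the last axis. An isometry takes these two axes to $a$ and $b$. □

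## B Proof of Property 1

*Proof.* The identity is the optimality condition of the subproblem. Under Assumption 1, [15, Theorem 2.1.5] gives

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2.\tag{2}$$

Taking $x=x^n$ and $y=x^{n-1}$ yields

$$D_n\ge\theta_n\|s_n\|^2+\frac1{2L}\|\nabla F(x^n)-\nabla F(x^{n-1})\|^2 .$$

In particular, $\|\Pi_m\nabla F(x^m)\|^2\le\theta_1D_m$. Every block was updated in one of the last $p$ steps, so the triangle inequality gives the gradient bound. □

## C Proof of Property 2

*Proof.* Suppose the run stalls. After a translation, $F(0)\le\lim F(x^n)-\beta$ for some $\beta>0$.

Fix a largest block. Let $X_k$ be the iterate just after its $k$-th update, and let $\vartheta_k$ be the weight used in that update. Write $X_k=(\xi_k,\zeta_k)$ and $\nabla F(X_k)=(u_k,v_k)$, where the second components belong to this block and the first lie in $\mathbb R^d$. Put $l_k=\|X_k-X_{k-1}\|$ and $\Delta_k=F(X_{k-1})-F(X_k)$. Then $\sum\Delta_k<\infty$. The steps in one sweep are orthogonal, so Property 1 gives

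$$\vartheta_kl_k^2\le\Delta_k,\qquad\|v_k\|\le\vartheta_kl_k,\qquad\|\nabla F(X_k)\|^2\le C\Delta_k.\tag{3}$$

Convexity and descent give

$$H_k:=\langle\nabla F(X_k),X_k\rangle\ge\beta,\qquad\langle\nabla F(X_k),X_m\rangle\le H_k\quad(m\ge k).\tag{4}$$

It follows that $\sum\|X_k\|^{-2}<\infty$, so $\|X_k\|\to\infty$.

We also have $\|\zeta_k\|\le C(1+\|\xi_k\|)$. Otherwise a subsequence of $X_k/\|X_k\|$ would converge to a unit vector in the chosen block. That vector would be a recession direction of the closed convex set $\{F\le F(x^0)\}$, contrary to Assumption 2.

Put $\omega_k=\xi_k/\|\xi_k\|$. For large $k$ and all $m\ge k$, (4) now gives

$$\langle u_k,\omega_k\rangle\ge\frac{H_k}{\|\xi_k\|}-C\|v_k\|,\qquad\langle u_k,\omega_m\rangle\le\frac{H_k}{\|\xi_m\|}+C\|v_k\|.\tag{5}$$

**The case $d=1$ is impossible.** For each large $k$, the sign $\omega_k$ recurs infinitely often. Letting $m\to\infty$ along those indices in (5) gives $\beta\le C\|v_k\|\|\xi_k\|$. In particular, every $\vartheta_k$ is positive. By (3), monotonicity of $\vartheta_k$ and Cauchy–Schwarz,

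$$\|v_k\|\le\sqrt{\vartheta_k\Delta_k},\qquad\|X_k\|\le C\sqrt{k/\vartheta_k}.$$

Hence $\Delta_k\ge c/k$, a contradiction.

**The case $d\ge2$.** Let $r_j=9^j$. For large $j$, let $k_j$ be the first index with $\|\xi_k\|\ge2r_j$. Before that index $\|X_k\|\le Cr_j$, so the summability of $\|X_k\|^{-2}$ gives $k_j\le C\,81^j$. By monotonicity of the weights and Cauchy condensation, it suffices to prove

$$\sum_j\vartheta_{k_j}^\alpha<\infty.\tag{6}$$

If $l_{k_j}>r_j$, then (3) gives $\vartheta_{k_j}\le C\,81^{-j}$. These $j$ contribute a finite sum, and we discard them.

For each remaining $j$, let $I_j$ be the longest interval of indices ending at $k_j$ on which $\|\xi_k\|>r_j$. On this interval $\|\xi_k\|\le3r_j$, and $\sum_{k\in I_j}l_k\ge r_j$. The intervals are disjoint, so the numbers $E_j=\sum_{k\in I_j}\Delta_k$ are summable. Choose $k=k(j)\in I_j$ with $l_k>0$ and $\Delta_k/l_k\le E_j/r_j$. By (3),

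$$\|v_k\|\le E_j/r_j,\qquad\sqrt{\vartheta_k}\,\|u_k\|\le CE_j/r_j.\tag{7}$$

Since $E_j\to0$, the error term $C\|v_k\|$ in (5) is at most $H_k/(10\|\xi_k\|)$ for large $j$. If $i>j$ and $m=k(i)$, then $m\ge k$ and $\|\xi_m\|\ge3\|\xi_k\|$. Therefore

$$\langle u_k,\omega_k\rangle\ge c/r_j,\qquad\langle u_k,\omega_m\rangle\le\tfrac12\langle u_k,\omega_k\rangle .$$

Lemma 1 applies to $\eta_j=\langle u_k,\omega_k\rangle/\|u_k\|$ and gives $\sum\eta_j^{d/2}<\infty$. By (7), $\sqrt{\vartheta_{k_j}}\le C\eta_jE_j$. Young's inequality now yields

$$\vartheta_{k_j}^\alpha\le C(\eta_jE_j)^{d/(d+2)}\le C\big(\eta_j^{d/2}+E_j\big),$$

which proves (6). □

## D Proof of Property 3

*Proof.* We prescribe a trajectory and then build $F$ around it. First fix a small $\varepsilon>0$, depending only on the block sizes. Constants in $O(\varepsilon)$ depend only on those sizes. Then take a starting radius $R_0$ sufficiently large. In Steps 2 and 3, the constants $c,C$ are independent of $R_0$ and of the step indices.

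**Step 1: a subspace transverse to every block.** Let $d_*=\max_i d_i$. Let $S_i:\mathbb R^{d_i}\to\mathbb R^{d_*}$ be the standard inclusion followed by a rotation through $2\pi i/p$ in the first two coordinates. Define

$$Sx=\sum_iS_ix_i,\qquad U=\ker S.$$

Then $\dim U=d$. Let $a$ have the entry $p^{-1/2}$ in the first coordinate of each block and zeros elsewhere. Define $b$ in the same way with the second coordinates. These are orthonormal vectors in $U$.

Define a right inverse $Q_i$ of $S$ as follows. It sends the first $d_i$ coordinates to block $i$ by $S_i^\top$. It copies any remaining coordinates to the same positions in a largest block. Then $T_i=I-Q_iS$ maps into $U$, is the identity on $U$, and vanishes on block $i$. Directly from the definitions,

$$\langle b,T_i\Pi_ja\rangle=-\frac1p\sin\frac{2\pi(j-i)}p.\tag{8}$$

**Step 2: the trajectory.** For $R\ge1$, put

$$\sigma_0(R)=\theta_{\lceil R\rceil}^\alpha+\frac1R,\qquad\sigma(R)=R^{-\varepsilon}\Big(\sigma_0(1)+\varepsilon\int_1^R\sigma_0(r)r^{\varepsilon-1}dr\Big).$$

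This is an average of earlier values of the nonincreasing function $\sigma_0$. Hence $\sigma\ge\sigma_0$ and $-\varepsilon\le R\sigma'/\sigma\le0$. The hypothesis and Fubini's theorem give $\int_1^\infty\sigma\,dR/R<\infty$. In particular, $\sigma\to0$.

Take $z$ and $\gamma$ from Lemma 4, applied in $U$. Solve

$$\dot R=R^{-1}\sigma(R)^{-1-4/d},\qquad R(-p)=R_0,$$

and set $Z(t)=z(R(t))$. Then $R\to\infty$ and $\dot R\le CR^{-1+3\varepsilon}$. Lemma 4(a) gives, almost everywhere,

$$\dot Z=\dot R\,(a+O(\varepsilon)),\qquad\ddot Z=-\frac{\dot R^2}{R}\,(a+O(\varepsilon)).\tag{9}$$

Write $R_n=R(n)$ and $\dot R_n=\dot R(n)$ for $n\ge1$. For large $n$ we have $R_n\le n$, and so $\theta_n\le\sigma(R_n)^{2+4/d}$. Comparison with an integral gives

$$\sum_n\theta_n\dot R_n^2<\infty,\tag{10}$$

because $\sigma^{2+4/d}\dot R^2\,dt=\sigma\,dR/R$.

The intended iterates are

$$x^n=\sum_{r=0}^{p-1}\Pi_{n-r}Z(n-r),\qquad n\ge0.$$

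They tend to infinity, and $s_n=\Pi_n(Z(n)-Z(n-p))$ lies in block $n$. The matrices $Y_n=-\sum_{r=0}^{p-1}r\,\Pi_{n-r}$ are periodic and satisfy

$$x^n=Z(n)+Y_n\dot Z(n)+O(\dot R_n^2/R_n),\qquad Y_n-Y_{n-1}=p\Pi_n-I.\tag{11}$$

**Step 3: a term that stays high.** We construct a regular function $M$ such that

$$\Pi_n\nabla M(x^n)=0,\qquad M(x^n)\ge M(0)+\tfrac12\qquad(n\ge1).\tag{12}$$

For $m\ge1$, define

$$f_m=1+\int_{R_m}^\infty\frac{\sigma(r)}r\,dr,\qquad q_m=\gamma(R_m)-\frac{\sigma(R_m)}{R_m}a,$$

$$\delta_m=\frac{\sigma(R_m)\dot R_m}{R_m}=R_m^{-2}\sigma(R_m)^{-4/d}.$$

Lemma 4(c) shows that $c/R_m\le\|q_m\|\le C\sqrt{\delta_m}$, and that $q_m$ has direction $b+O(\varepsilon)$. Lemma 4(b) gives $\langle\gamma,z'\rangle=0$, so $\langle q_m,\dot Z(m)\rangle=-\delta_m$.

Let $\kappa=|\log(R_n/R_m)|$. The function $R\mapsto\int_R^\infty\sigma(r)\,dr/r$ is convex. Together with Lemma 4(b), this gives

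$$B_{nm}:=f_n-f_m-\langle q_m,Z(n)-Z(m)\rangle\ge c\min(1,\kappa^2).$$

The affine function

$$\ell_m(x)=f_m+\langle q_m,T_m(x-x^m)\rangle$$

does not depend on block $m$. By (11),

$$\ell_m(x^n)-f_n=-B_{nm}+\langle q_m,T_m(Y_n-Y_m)\dot Z(m)\rangle+e_{nm},\tag{13}$$

where

$$|e_{nm}|\le C\|q_m\|\big(\|\dot Z(n)-\dot Z(m)\|+\dot R_n^2/R_n+\dot R_m^2/R_m\big).$$

To bound the middle term of (13), let $n\equiv m+r\pmod p$ with $0\le r<p$.

- If $r=0$, the term vanishes.
- If $r=p-1$, then $Y_n-Y_m=I-p\Pi_m$, so the term equals $-\delta_m$.
- If $1\le r\le p-2$, then (8), (9) and (11) show that it equals
$$\|q_m\|\dot R_m\Big(-\sum_{j=1}^r\sin\frac{2\pi j}{p}+O(\varepsilon)\Big).$$
The sum of sines is positive, and $\|q_m\|\dot R_m\ge c\delta_m/\sigma(R_m)$. The term is therefore at most $-\delta_m$ when $R_0$ is large.

If $\kappa\le1$, then $\delta_m$ and $\delta_n$ are comparable, and (9) gives $\|\dot Z(n)-\dot Z(m)\|\le C\dot R_m\kappa$. For large $R_0$,

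$$|e_{nm}|\le C\sqrt{\delta_m}\,\dot R_m\kappa+C\delta_m\dot R_m^2\le B_{nm}+C\delta_m\dot R_m^2\le B_{nm}+\delta_m/2.$$

If $\kappa>1$, then $B_{nm}\ge c$. The other terms in (13), and all the $\delta_m$, tend to zero uniformly as $R_0\to\infty$. In both cases we obtain

$$\begin{aligned}\ell_m(x^n)&\le f_n+C\delta_n&&\text{if }m\equiv n,\\ \ell_m(x^n)&\le f_n-c(\delta_m+\delta_n)&&\text{if }m\not\equiv n.\end{aligned}\tag{14}$$

Since $\langle q_m,Z(m)\rangle=1-\sigma(R_m)$, we also have $|\ell_m(0)|\le1/4$ for large $R_0$. Thus $\Phi=\sup_m\ell_m$ is finite and Lipschitz. Put $M=\Phi_\lambda$ with $\lambda\le1$, so that $M(0)\le1/4$.

Fix $n$, let $A=\sup_{m\equiv n}\ell_m$, and let $y$ be its proximal point at $x^n$. With $\rho=\|y-x^n\|$, (14) gives

$$f_n-C\sqrt{\delta_n}\,\rho+\frac{\rho^2}{2\lambda}\le A(y)+\frac{\rho^2}{2\lambda}\le f_n+C\delta_n.$$

Hence $\rho\le C\sqrt{\lambda\delta_n}$. Passing from $x^n$ to $y$ changes $\ell_m$ by at most $C\sqrt{\lambda\delta_m\delta_n}$. For one sufficiently small $\lambda$, (14) therefore gives $\ell_m(y)\le\ell_n(y)$ whenever $m\not\equiv n$. We also have $\ell_n(y)\ge3/4$. Lemma 2(a) proves (12).

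**Step 4: steering.** We apply Lemma 3 twice in each block $i$, to the points $\Pi_iZ(n)$ with $n\ge1$ and $n\equiv i$. Their increments $s_n$ make an angle $O(\varepsilon)$ with $\Pi_ia$, and consecutive increments have comparable norms.

First take $g_n=\theta_ns_n$. Then

$$g_{n-p}-g_n=(\theta_{n-p}-\theta_n)s_{n-p}+\theta_n(s_{n-p}-s_n).$$

By (9) and Assumption 3, both terms lie in a cone of angle $O(\varepsilon)$ about $\Pi_ia$. Their norms are $O(\|s_n\|)$. Lemma 3 gives regular functions $\psi_i$ with

$$\nabla\psi_i(x_i^n)=-\theta_ns_n\qquad(n\equiv i).\tag{15}$$

By convexity, step $n>p$ decreases $\psi_i$ by at most $\theta_{n-p}\|s_{n-p}\|\|s_n\|$. Hence (10) shows that $\sum_i\psi_i(x_i^n)$ is bounded below.

Next take $g_n=\Pi_nS^\top Sx^n$. Since $SZ=0$,

$$g_n=-\Pi_nS^\top S\sum_{r=0}^{p-1}\Pi_{n-r}\int_{n-r}^n\dot Z(t)\,dt.$$

These vectors are bounded. For large $R_0$, the factor $\dot R^2/R$ has relative variation $O(\varepsilon)$ over any $2p$ steps. So (9) gives

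$$g_{n-p}-g_n=\frac{p\dot R_n^2}{R_n}\big(\Pi_nS^\top SY_na+O(\varepsilon)\big).$$

The leading vector makes an acute angle with $\Pi_na$, because

$$\langle\Pi_na,S^\top SY_na\rangle=-\frac1p\sum_{r=0}^{p-1}r\cos\frac{2\pi r}p=\frac12 .$$

Lemma 3 gives regular functions $\chi_i$ with $\nabla\chi_i(x_i^n)=-\Pi_nS^\top Sx^n$ for $n\equiv i$.

For $J>\sup_n\|Sx^n\|$, let $H_J(w)=\|w\|^2/2$ when $\|w\|\le J$, and $H_J(w)=J\|w\|-J^2/2$ otherwise. Define

$$G(x)=\sum_i\chi_i(x_i)+H_J(Sx).$$

Then $\Pi_n\nabla G(x^n)=0$. Each $S_i$ is an isometry, so $G$ is strictly convex in block $n$ near $x^n$. Thus $x^n$ is the unique minimizer of $G$ along that block.

**Step 5: assembly.** Define the regular function

$$F_0(x)=KM(x)+\sum_i\psi_i(x_i)+\log\big(1+e^{G(x)}\big).$$

Along the trajectory, the second term is bounded below and the third is nonnegative. By (12), we can choose $K$ so that $F_0(x^n)\ge F_0(0)+2$ for all $n\ge1$. This choice does not depend on $J$. Now take $J$ larger than the sum of the Lipschitz constants of $KM$, the $\psi_i$ and the $\chi_i$. Since $\log(1+e^G)\ge G$, the function $F_0$ is multi-coercive.

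The subproblem at step $n$ is the sum of three convex functions of block $n$: the term $KM$, the term $\psi_n$ together with the damping, and the term $\log(1+e^G)$. By (12), (15) and Step 4, the point $x^n$ minimizes each of them, and it is the only minimizer of the third. Algorithm 1 therefore generates exactly the prescribed trajectory.

Lemma 2(b) with $x^\circ=0$ gives a function $F$ with minimum $0$, the same trajectory, and $F(x^n)\ge1$. Finally, $\sum_nD_n<\infty$, so Property 1 gives $\nabla F(x^n)\to0$. □
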